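# Nested Confidence Sets in High Dimensions: Tight Volume Bounds Against Euclidean Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Shan, Srinivas and Vijayaraghavan showed how to learn a confidence ellipsoid for an arbitrary distribution over $\mathbb R^d$ whose volume, for fixed coverage level and slack, is within a factor $\exp(O(\sqrt d\log d))$ of that of the best Euclidean ball. A conformity score, however, defines a *nested* family of sets, one for every level. We determine how well such a family can compete with the best ball at all levels above $1/2$ simultaneously.

Our main result is an unconditional lower bound. For coverage slack $\gamma$ below an absolute constant, there is a mixture of uniform distributions on balls for which every nested family of ellipsoids loses a factor $\exp(\Omega(\min\{\sqrt d,1/\gamma\}))$ at some level. The exponent is optimal up to $O(\log^2 d)$, and for $\gamma\ge d^{-1/2}$ we attain it, up to that factor, in polynomial time. For zero or exponentially small slack we find the exponents up to constants: the optimal factor is $\exp(\Theta(d))$ for nested balls, $\exp(\Theta(\sqrt d\log d))$ for nested ellipsoids, and $\exp(\Theta(d^{1/4}))$ for nested convex sets. The lower bounds hold even if the distribution is known. They rely on nestedness and do not apply to a single level.

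## 1 Introduction

Let $\mathcal D$ be an arbitrary distribution over $\mathbb R^d$. A confidence set at level $\delta$ is a set $S$ with $\mathcal D(S)\ge\delta$, and we would like its volume to be small. A basic benchmark is the volume of the best ball,
$$V^\star(\delta)=\inf\{\operatorname{vol}(B): B\text{ is a closed ball},\ \mathcal D(B)\ge\delta\}.$$
Gao, Shan, Srinivas and Vijayaraghavan (2025a) gave a polynomial time algorithm that competes with this benchmark. Given samples, a level $\delta\ge 1/2$ and a slack $\gamma$, it finds an ellipsoid of coverage $\delta$ and volume at most
$$\exp\Big(O\big(\sqrt d\,(\log d+1/\gamma)\big)\Big)\cdot V^\star(\delta+\gamma).\tag{1}$$
They showed that such a guarantee is computationally hard if the output must be a ball, and asked whether other sets can bring the factor down to $O(1)$.

**One set for every level.** In conformal prediction, confidence sets are sublevel sets of a score, so they grow with the level. Nestedness is part of the definition of a confidence predictor (Vovk, Gammerman and Shafer, 2005), and it is what allows the sets to be summarized by a $p$-value. The predictor of Gao et al. (2025a, Theorem 1.5) is built from the scalings of one ellipsoid, and its volume guarantee holds at the one level for which that ellipsoid was trained. We ask what can be guaranteed for the whole family.

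> **Nested systems competitive with balls.** Fix a slack $\gamma\in[0,1/2)$. A *nested system* for $\mathcal D$ is an increasing family of sets $S_\delta$, $\delta\in(1/2,1-\gamma)$, with $\mathcal D(S_\delta)\ge\delta$. It has *loss* at most $L$ if
> $$\operatorname{vol}(S_\delta)\le e^{L}\,V^\star(\delta+\gamma)\quad\text{for every }\delta.$$
> For a class $\mathcal F$ of allowed shapes, $\Lambda_{\mathcal F}(d,\gamma)$ is the supremum over $\mathcal D$ of the infimum of the losses of nested systems from $\mathcal F$.

A loss $L$ corresponds to the competitive ratio $\Gamma=e^{L/d}$ of Gao et al. (2025a). Single points count as balls and ellipsoids.

Some restriction on the levels is necessary. If mass $0.4$ lies on a small ball and mass $0.6$ on a much larger, distant one, then nested convex sets at levels $0.4$ and $0.6$ must span the gap. Above level $1/2$, any two benchmark balls intersect.

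Nestedness alone costs nothing when $\mathcal D$ has a density, since superlevel sets of the density are nested and optimal. Requiring ellipsoids costs nothing either, apart from computation, since the best ball is an ellipsoid. Our lower bounds come from imposing both requirements.

### 1.1 Our Results

Throughout, $\kappa>0$ and $C$ denote small and large absolute constants, and logarithms are natural. Our main result shows that nested ellipsoids cannot beat $\exp(\Omega(\sqrt d))$ once the slack is of order $d^{-1/2}$. It holds for random sets with only marginal coverage, and it needs only levels close to $1$.

**Theorem 1.1 (Lower bound for nested ellipsoids).** *Let $d\ge C$, $0<\alpha\le1/2$ and $0<\gamma\le\alpha/C$. There is a finite mixture $\mathcal D$ of uniform distributions on balls with the following property. Let $E_\delta$, $\delta\in(1-\alpha,1-\gamma)$, be any random increasing family of ellipsoids with $\mathbb E[\mathcal D(E_\delta)]\ge\delta$ for every $\delta$. Then for some $\delta$,*
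$$\mathbb E[\operatorname{vol}(E_\delta)]\ge\exp\big(\kappa\min\{\sqrt d,\ \alpha/\gamma\}\big)\cdot V^\star(\delta+\gamma).$$

For larger slack, an efficient algorithm nearly matches this bound.

**Theorem 1.2 (One score for all levels).** *Let $d\ge2$ and $0<\gamma<1/2$. There is a polynomial time algorithm that takes $n\ge Cd^2/\gamma^2$ i.i.d. samples from an arbitrary $\mathcal D$ and, with probability at least $1-e^{-d}$, outputs a nested system of loss*
$$O\big(\gamma^{-1}\log d\,\log(d/\gamma)\big).$$
*The system consists of scalings of one ellipsoid about its center.*

For fixed slack, this improves the factor in (1) to $\exp(O(\log^2d))$, at all levels above $1/2$ at once.

### 1.2 Separating Balls, Ellipsoids and Convex Sets

A guarantee that does not depend on the slack must hold as $\gamma\to0$. In this regime we determine the optimal loss up to constants for four classes.

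**Theorem 1.3 (Optimal loss for small slack).** *For $d\ge C$ and $0\le\gamma\le10^{-d}$, the optimal loss is as follows. The upper bounds hold for every $\gamma\in[0,1/2)$.*

| Class $\mathcal F$ | Loss $\Lambda_{\mathcal F}(d,\gamma)$ | Ratio $\Gamma$ |
|---|---|---|
| balls | $\Theta(d)$ | $1+\Theta(1)$ |
| scalings of one ellipsoid about its center | $\Theta(d)$ | $1+\Theta(1)$ |
| ellipsoids | $\Theta(\sqrt d\log d)$ | $1+\Theta(d^{-1/2}\log d)$ |
| convex sets | $\Theta(d^{1/4})$ | $1+\Theta(d^{-3/4})$ |

Thus $\sqrt d\log d$, the exponent that (1) gives for one level and fixed slack, is the optimal exponent for all levels and no slack. To attain it, the shape of the ellipsoid must change with the level. The upper bounds in Theorem 1.3 are existence statements, with no claim about running time.

Together, Theorems 1.1–1.3 give, for $d\ge C$ and $0<\gamma\le1/C$,
$$\kappa\min\{\sqrt d,1/\gamma\}\ \le\ \Lambda_{\rm ellipsoids}(d,\gamma)\ \le\ C\min\{\sqrt d,1/\gamma\}\log^2d.$$
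Finally, nested convex sets cannot achieve a dimension-free volume factor, even with slack $1/100$.

**Theorem 1.4 (No constant factor for fixed slack).** *Let $d\ge C$, let $1\le N\le d^{1/10}$ be an integer, and let $0\le\gamma\le10^{-N-1}$. Then $\Lambda_{\rm convex}(d,\gamma)\ge\frac N4\log d$.*

This rules out an $O(1)$ volume factor for nested convex sets. It does not settle the question of Gao et al. (2025a) as they posed it, for a single level.

### 1.3 Application to Conformal Prediction

Theorem 1.1 limits every conformal method whose prediction sets are nested ellipsoids, however much data and time it uses. In the other direction, Theorem 1.2 supplies a single Mahalanobis score that is nearly optimal among such methods when $d^{-1/2}\le\gamma\le1/C$. Section 7 gives the formal statement.

### 1.4 Prior and Related Work

**A single level.** Before Gao et al. (2025a), coresets gave a volume factor $\exp(\widetilde O(d/\log d))$ against balls (Bădoiu, Har-Peled and Indyk, 2002). Gao et al. (2025c) compete with ellipsoids of bounded condition number. The hardness results of Gao et al. (2025a,c) are conditional on complexity assumptions, and they do not bound the volume of an ellipsoid relative to the best ball.

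**Many levels.** Gupta, Kuchibhotla and Ramdas (2022) formulate conformal prediction through nested sets, and Gao et al. (2025b) use this view to prove volume guarantees. Braun et al. (2025) learn a small norm ball and calibrate it by scaling. It is well known that optimal sets from a restricted class need not be nested (Polonik, 1998). Nestedness has been enforced for one-class support vector machines (Lee and Scott, 2010) and in online conformal prediction (Ochoa Rivera and Tewari, 2026). These works do not quantify its cost against the best ball.

**Monotone streaming algorithms.** Increasing chains of balls (Zarrabi-Zadeh and Chan, 2006) and of ellipsoids (Makarychev, Manoj and Ovsiankin, 2022) are used to enclose a stream of points. The lower bound in the latter paper is against the best enclosing ellipsoid, and it exploits the algorithm's ignorance of future points. Our bounds hold with the whole input known in advance.

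**Borrowed tools.** Lemma 2.1 is standard in ellipsoidal calculus (see Kurzhanski and Vályi, 1997). Bounding a convex hull through the inequalities of Santaló and Šidák follows Gluskin (1989) and Ball and Pajor (1990). Our algorithm builds on two ideas of Gao et al. (2025a): the orthogonal decomposition in their Lemma 2.1, and stretching a few directions by a factor of order $\sqrt d$. Its logarithmic objective is modeled on the programs for radial isotropic position (see Hardt and Moitra, 2013).

## 2 Technical Overview

Write $|x|$ for the Euclidean norm and $\omega_d$ for the volume of the unit ball. For $M\succ0$, put $\|x\|_M^2=x^\top M^{-1}x$ and $E(a,M)=\{x:\|x-a\|_M\le1\}$. This ellipsoid has volume $\omega_d\sqrt{\det M}$.

### 2.1 The Cost of Moving the Center

A growing ellipsoid can move its center only by expanding in every direction or by stretching along the direction of motion.

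**Lemma 2.1 (Containment of ellipsoids).** *Let $v=a'-a$. If*
$$M'\succeq(1+s)M+(1+1/s)\,vv^\top\tag{2}$$
*for some $s>0$, then $E(a,M)\subseteq E(a',M')$. Conversely, this containment implies $M'\succeq M$ and, if $v\ne0$, it implies (2) for some $s>0$.*

*Proof.* Comparing support functions, the containment is equivalent to
$$|\langle v,\theta\rangle|+\sqrt{\theta^\top M\theta}\le\sqrt{\theta^\top M'\theta}\quad\text{for all }\theta.$$
This implies $M'\succeq M$. It follows from (2) because $(x+y)^2\le(1+s)x^2+(1+1/s)y^2$.

Now assume the containment and $v\ne0$. The S-lemma (see Pólik and Terlaky, 2007) states that if $f,g$ are quadratic polynomials, $g$ is positive somewhere, and $f\ge0$ wherever $g\ge0$, then $f\ge pg$ everywhere for some $p\ge0$. Hence
$$1-\|x-v\|_{M'}^2\ge p\,(1-\|x\|_M^2)\quad\text{for all }x.$$
Taking $x=0$ gives $p<1$, and taking $|x|\to\infty$ gives $p>0$. Homogenizing, $\|x-tv\|_{M'}^2\le p\|x\|_M^2+(1-p)t^2$ for all $x$ and $t$. So the $d\times(d+1)$ matrix $G=[\,p^{-1/2}M^{1/2},\ -(1-p)^{-1/2}v\,]$ satisfies $\|M'^{-1/2}G\|_{\rm op}\le1$. Equivalently $GG^\top\preceq M'$, which is (2) with $s=1/p-1$. ∎

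Our hard distribution is built from $m$ balls. At each step the radius grows by about $1/m$, and the center moves by about $1/\sqrt m$ in a new orthogonal direction. Each ball contains almost all of the volume of the earlier ones, so the balls are nested in measure, although not as sets.

Skipping ahead to the next ball costs about $d/m$ in log-volume. Following the balls leaves room only for $s\approx1/m$ in (2). Each step then stretches the ellipsoid by a constant factor, and the total cost is about $m$. The two costs balance at $m=\sqrt d$.

With smaller slack we can force steps as long as the radius. Each such step costs about $\log d$, which leads to $\sqrt d\log d$. Convex hulls do better, because an old ball stops contributing once the radius has grown by a factor of about $1+d^{-1/2}$. The costs become $d/m$ and $m/\sqrt d$, which balance at $d^{1/4}$.

### 2.2 One Shape for All Balls

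If $u$ is a unit vector parallel to $c$, then every $y\in B(c,R)$ satisfies $|y|^2-\langle u,y\rangle^2\le R^2$. We find a matrix $A\succeq0$ of trace $O(1/\gamma)$ such that, for *every* unit vector $u$, the inequality $\langle u,y\rangle^2\le y^\top Ay$ nearly holds for all but a $\gamma$ fraction of the data. The single score $y^\top(I-A)y$ then competes with all balls. Large eigenvalues of $A$ are an obstacle, so we remove their directions one at a time. Strong concavity bounds the number of removals.

## 3 Constructing Nested Systems

This section proves the upper bounds in Theorem 1.3. Since $V^\star$ is nondecreasing, it suffices to take $\gamma=0$. We first round the radii.

**Lemma 3.1 (Reduction to a sequence of balls).** *Fix $\mathcal D$ and $\varepsilon\in(0,1]$, and let $r_j=e^{\varepsilon j}$. There are an index set $J$, equal to $\mathbb Z$ or to $\{j\ge j_0\}$, pairwise intersecting balls $B_j=B(c_j,r_j)$ for $j\in J$, and a point $o$, with the following properties.*

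1. *For each $j\in J$, we have $|c_j-o|\le2r_j$, and $o$ lies in the closure of $\{c_i:i\in J,\ i\le j\}$.*
2. *Suppose $(S_j)_{j\in J}$ is increasing, $S_j\supseteq B_j\cup\{o\}$, and $\operatorname{vol}(S_j)\le e^\ell\operatorname{vol}(B_j)$. Then there is a nested system of loss at most $\ell+\varepsilon d$ whose members are among the $S_j$ and $\{o\}$.*

*Proof.* For $j\in\mathbb Z$, let $B_j$ have the largest mass among balls of radius $r_j$. It exists because $c\mapsto\mathcal D(B(c,r_j))$ is upper semicontinuous and vanishes at infinity. Let $J=\{j:\mathcal D(B_j)>1/2\}$. Any two of these balls intersect, so $|c_i-c_j|\le2r_j$ for $i\le j$ in $J$. Take $o=c_{j_0}$ if $J$ has a least element $j_0$, and $o=\lim_{i\to-\infty}c_i$ otherwise. This proves the first property.

At level $\delta$, use $S_j$ for the least $j$ with $\mathcal D(B_j)\ge\delta$. No ball of radius $r_{j-1}$ has mass $\delta$, so $V^\star(\delta)\ge e^{-\varepsilon d}\operatorname{vol}(B_j)$. If there is no least such $j$, then $\mathcal D(\{o\})=\lim_{j\to-\infty}\mathcal D(B(o,3r_j))\ge\delta$, and we use $\{o\}$. ∎

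**Balls and scalings.** Take $\varepsilon=1$ and $S_j=B(o,3r_j)$. These concentric balls have loss at most $(1+\log3)d$.

**Ellipsoids.** Take $\varepsilon=d^{-1/2}\log d$ and $S_j=E(o,M_j)$, where
$$M_j=(1+1/d)\,r_j^2I+(1+d)\sum_{i\in J,\ i\le j}(c_i-o)(c_i-o)^\top.$$
The series converges and $M_j$ increases with $j$. Lemma 2.1 with $s=1/d$ gives $B_j\subseteq S_j$. Using $\det(I+\sum_iw_iw_i^\top)\le\prod_i(1+|w_i|^2)$, we get
$$\log\det(M_j/r_j^2)\le1+\sum_{t\ge0}\log\big(1+4d\,e^{-2\varepsilon t}\big)=O(\varepsilon^{-1}\log^2d).$$
Indeed, the terms with $t\le\log(4d)/(2\varepsilon)$ are each $O(\log d)$, and the others sum to $O(1/\varepsilon)$. The loss is $O(\varepsilon d+\varepsilon^{-1}\log^2d)=O(\sqrt d\log d)$.

**Convex sets.** We use two classical inequalities.

- *Santaló (1949):* an origin-symmetric convex body $K$ and its polar satisfy $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\omega_d^2$.
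- *Šidák (1967):* centered jointly Gaussian variables satisfy $\mathbb P[\,|X_t|\le x_t\text{ for all }t\,]\ge\prod_t\mathbb P[\,|X_t|\le x_t\,]$.

Take $\varepsilon=d^{-3/4}$, and let $S_j$ be the closed convex hull of the balls $B_i$ with $i\in J$ and $i\le j$. Translate and scale so that $B_j=B(0,1)$. Then $B_{j-t}=B(z_t,e^{-\varepsilon t})$ with $|z_t|\le2$. Indices outside $J$ are omitted below.

Let $t_0=\lceil2/\varepsilon\rceil$. Each ball $B_{j-t}$ with $t\ge t_0$ meets $B_{j-t_0}$, and so lies in $B(z_{t_0},1/2)$, because $3e^{-2}<1/2$. Put $\rho_t=e^{-\varepsilon t}$ for $t<t_0$ and $\rho_{t_0}=1/2$. Then $1-\rho_t\ge\varepsilon t/6$ for all $t\le t_0$, and
$$S_j\subseteq K:=\operatorname{conv}\bigcup_{0\le t\le t_0}B(\pm z_t,\rho_t).$$
A unit vector $\theta$ lies in $K^\circ$ if $|\langle z_t,\theta\rangle|\le\varepsilon t/6$ for $1\le t\le t_0$. For a standard Gaussian vector $g$, Šidák's inequality therefore gives
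$$\frac{\operatorname{vol}(K^\circ)}{\omega_d}\ge\mathbb P\Big[\frac g{|g|}\in K^\circ\Big]\ge\prod_{t\ge1}\mathbb P\Big[|g_1|\le\frac{\varepsilon t\sqrt d}{24}\Big]-\mathbb P\Big[|g|<\frac{\sqrt d}2\Big].$$
The function $\psi(x)=-\log\mathbb P[|g_1|\le x]$ is decreasing and integrable on $(0,\infty)$. Hence the product is at least $\exp(-24d^{1/4}\int_0^\infty\psi)$, while the last term is $e^{-\Omega(d)}$. By Santaló's inequality, $\operatorname{vol}(S_j)\le e^{O(d^{1/4})}\omega_d$. Since $\varepsilon d=d^{1/4}$, the loss is $O(d^{1/4})$. ∎

## 4 Finding One Score Competitive at All Levels

Theorem 1.2 follows from a statement about finite point sets.

**Theorem 4.1 (One score for $n$ points).** *Given $y_1,\dots,y_n\in\mathbb R^d$ with $d\ge2$, and $\gamma\in(0,1/2)$, the algorithm below finds a score $q(y)=(y-o)^\top Q(y-o)$ with $Q\succ0$ in time $\mathrm{poly}(n,d,1/\gamma)$. For every ball $B$ containing more than $n/2$ of the points, some sublevel set of $q$ contains all but at most $\gamma n$ of the points in $B$, and has volume at most*
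$$\exp\big(O(\gamma^{-1}\log d\,\log(d/\gamma))\big)\operatorname{vol}(B).$$

> **Algorithm Common_Score**
>
> **Input:** points $y_1,\dots,y_n$ and slack $\gamma$. **Output:** a center $o$ and a matrix $Q$.
>
> 1. Let $o$ be the center of the smallest ball that is centered at a data point and contains more than $n/2$ points. Put $x_i=(y_i-o)/|y_i-o|$, or $x_i=0$ if $y_i=o$.
> 2. Set $\eta=1/(4d)$, $\beta=\gamma/3$ and $U=\mathbb R^d$. Define
> $$F(A)=\frac1n\sum_{i=1}^n\log(\eta+x_i^\top Ax_i)-\beta\big(\operatorname{tr}A+\|A\|_F^2\big).$$
> 3. Let $A_U$ maximize $F$ over matrices $A\succeq0$ with range in $U$. Compute a feasible $\widehat A$ with $\|\widehat A-A_U\|_F\le\eta$.
> 4. If $\widehat A$ has a unit eigenvector $w$ with eigenvalue above $1/2$, replace $U$ by $U\cap w^\perp$ and return to step 3.
> 5. Output $o$ and $Q=P-\widehat A+\eta I$, where $P$ is the orthogonal projection onto $U$.

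*Proof.* **Optimality conditions.** On the positive semidefinite cone, $F$ is $2\beta$-strongly concave. So $A_U$ exists, and every feasible $A$ satisfies
$$F(A)\le F(A_U)-\beta\|A-A_U\|_F^2.\tag{3}$$
The derivative of $t\mapsto F(tA_U)$ vanishes at $t=1$. Its logarithmic part is at most $1$, so $\operatorname{tr}A_U\le1/\beta$. For a unit vector $u\in U$, the derivative at $A_U$ in the direction $uu^\top$ is nonpositive, so
$$\frac1n\sum_i\frac{\langle u,x_i\rangle^2}{\eta+x_i^\top A_Ux_i}\le\beta\,(1+2u^\top A_Uu).\tag{4}$$
The gradient of $F$ is $(\eta^{-2}+2\beta)$-Lipschitz on the cone. Projected gradient ascent from $0$ therefore implements step 3 in polynomial time.

**Number of removals.** Suppose step 4 removes $w$. Then $w^\top A_Uw\ge1/2-\eta\ge1/4$, whereas $w^\top Aw=0$ for every $A$ feasible in the next round. By (3), the optimal value drops by at least $\beta/16$. This value always lies between $F(0)=\log\eta$ and $\log(\eta+1/\beta)$. Hence the number of removals is
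$$k\le48\gamma^{-1}\log(1+12d/\gamma).$$

**Coverage.** Let $B=B(c,R)$ contain more than $n/2$ points. The ball chosen in step 1 has radius at most $2R$ and meets $B$, so $B\subseteq B(o,4R)$.

Consider the final $U$. Choose a unit vector $u\in U$ whose span contains $P(c-o)$, or $u=0$ if $U=\{0\}$. Since $A_U\preceq I$, the right side of (4) is at most $\gamma$. By Markov's inequality, all but at most $\gamma n$ of the vectors $z=y_i-o$ satisfy
$$\langle u,z\rangle^2\le\eta|z|^2+z^\top A_Uz\le2\eta|z|^2+z^\top\widehat Az.$$
The orthogonal projection $P-uu^\top$ annihilates $c-o$, so $|Pz|^2-\langle u,z\rangle^2\le R^2$ whenever $y_i\in B$. For points satisfying both inequalities,
$$q(y_i)=|Pz|^2-z^\top\widehat Az+\eta|z|^2\le R^2+3\eta|z|^2\le(1+12/d)R^2.$$

**Volume.** Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we have $\det Q\ge\eta^k\exp(-2\operatorname{tr}\widehat A)$. Also $\operatorname{tr}\widehat A\le3/\gamma+1$. So $\{q\le(1+12/d)R^2\}$ has volume at most $e^{7+3/\gamma}(4d)^{k/2}\operatorname{vol}(B)$. ∎

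*Proof of Theorem 1.2.* Ellipsoids have VC-dimension $O(d^2)$. Thus, with probability at least $1-e^{-d}$, the empirical and true masses of every ellipsoid differ by at most $\gamma/8$ (see Devroye and Lugosi, 2001). Run Common_Score with slack $\gamma/2$, and let $S_\delta$ be the smallest sublevel set of $q$ with empirical mass at least $\delta+\gamma/8$. These sets are nested, and $\mathcal D(S_\delta)\ge\delta$.

A ball of true mass at least $\delta+\gamma$ has empirical mass at least $\delta+7\gamma/8$. The sublevel set that Theorem 4.1 gives for this ball has empirical mass at least $\delta+3\gamma/8$, so it contains $S_\delta$. ∎

## 5 Lower Bound for Nested Ellipsoids

Say that a set $S$ **$L$-fits** a ball $B$ if
$$\operatorname{vol}(S\cap B)\ge\tfrac12\operatorname{vol}(B)\qquad\text{and}\qquad\operatorname{vol}(S)\le e^L\operatorname{vol}(B).$$
We show that nested ellipsoids cannot fit balls whose centers move too quickly. We then give a distribution that forces them to do so.

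### 5.1 Ellipsoids That Fit a Ball

Let $\varphi(t)=t-1-\log t\ge0$. For $\lambda>1$ and $t\notin[1/\lambda,\lambda]$, we have $\varphi(t)\ge\varphi(1/\lambda)$.

**Lemma 5.1 (Moments of a large subset).** *Let $K\subseteq E(a,M)$ have volume at least $e^{-\ell}\operatorname{vol}(E(a,M))$. Let $\mu$ and $\Sigma$ be the mean and covariance of the uniform distribution on $K$, and let $t_1,\dots,t_d$ be the eigenvalues of $(d+2)M^{-1/2}\Sigma M^{-1/2}$. Then*
$$\sum_i\varphi(t_i)+d\,\|\mu-a\|_M^2\le2\ell+2.$$

*Proof.* By an affine change of variables, assume $a=0$ and $M=I$. Averaging $|x|^2\le1$ over $K$ gives
$$\sum_i(t_i-1)+(d+2)|\mu|^2\le2.$$
On the set $K'=((d+2)\Sigma)^{-1/2}(K-\mu)$, the mean of $|x|^2$ is $d/(d+2)$, the same as on the unit ball. Among sets of a given volume, the centered ball minimizes this mean. So $\operatorname{vol}(K')\le\omega_d$, which gives $-\sum_i\log t_i\le2\ell$. Add the two inequalities. ∎

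**Lemma 5.2 (A fitting ellipsoid is close to the ball).** *Let $L\ge1$, and suppose that $E(a,M)$ $L$-fits $B(c,r)$.*

1. *For every $\lambda>1$, there is a subspace of codimension at most $10L/\varphi(1/\lambda)$ on which $\lambda^{-2}r^2|\theta|^2\le\theta^\top M\theta\le\lambda^2r^2|\theta|^2$.*
2. *Let $R\ge r$, and let $P$ be the orthogonal projection onto any subspace on which $\theta^\top M\theta\le R^2|\theta|^2$. Then $|Px|\le R\|x\|_M$ for all $x$, and $|P(a-c)|\le\frac92R\sqrt{L/d}$.*

*Proof.* Apply Lemma 5.1 twice to $K=E(a,M)\cap B(c,r)$. Viewing $K$ as a subset of the ball, the right side is $2+2\log2\le4$. Viewing it as a subset of the ellipsoid, the right side is at most $2L+4\le6L$.

So the form $(d+2)\theta^\top\Sigma\theta$ is within a factor $\lambda$ of $r^2|\theta|^2$ on a subspace of codimension at most $4/\varphi(1/\lambda)$. It is within a factor $\lambda$ of $\theta^\top M\theta$ on a subspace of codimension at most $6L/\varphi(1/\lambda)$. Intersecting the two subspaces proves part 1.

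For part 2, every unit vector $\theta$ in the range of $P$ satisfies $\langle\theta,x\rangle\le\sqrt{\theta^\top M\theta}\,\|x\|_M\le R\|x\|_M$. The two applications of Lemma 5.1 also give $|\mu-c|\le2r/\sqrt d$ and $\|\mu-a\|_M\le\sqrt{6L/d}$. Hence $|P(a-c)|\le(2+\sqrt6)R\sqrt{L/d}$. ∎

### 5.2 Nested Ellipsoids Move Slowly

**Lemma 5.3 (Bound on the path of the centers).** *Let $L\ge1$ and $\lambda>1$. Suppose $E_0\subseteq\dots\subseteq E_N$ are ellipsoids and $E_j$ $L$-fits $B(c_j,r_j)$, where $1\le r_j\le\rho$. Put*
$$k=\frac{10L}{\varphi(1/\lambda)},\qquad\sigma=\rho^2e^{4L/d}-1,\qquad T=\min\big\{N,\ 2k+N(1-\lambda^{-4}\rho^{-2})\big\}.$$
*Then there is an orthogonal projection $P$ of corank at most $k$ such that*
$$\sum_{j=1}^N|P(c_j-c_{j-1})|\le\lambda\rho\Big(\sqrt{\sigma T}+9N\sqrt{L/d}\Big).$$

*Proof.* Write $E_j=E(a_j,M_j)$, $v_j=a_j-a_{j-1}$ and $M=M_N$. When $v_j\ne0$, let $s_j$ be given by Lemma 2.1. Sums and products involving $s_j$ run over these indices.

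**Uniform expansion.** Since $M_j\succeq(1+s_j)M_{j-1}$, taking determinants gives
$$1+\sum_js_j\le\prod_j(1+s_j)\le\Big(\frac{\operatorname{vol}E_N}{\operatorname{vol}E_0}\Big)^{2/d}\le\rho^2(2e^L)^{2/d}.$$
Thus $\sum_js_j\le\sigma$.

**Stretching.** By (2), $M_j-M_{j-1}\succeq v_jv_j^\top/s_j$. Summing,
$$W:=\sum_jv_jv_j^\top/s_j\preceq M-M_0.$$
So $M^{-1/2}WM^{-1/2}$ has at most $N$ nonzero eigenvalues, each at most $1$.

Let $U_0$ and $U_N$ be the subspaces that Lemma 5.2(1) gives for $E_0$ and $E_N$. On $U_0\cap U_N$ we have $\theta^\top M_0\theta\ge\lambda^{-4}\rho^{-2}\,\theta^\top M\theta$. By the Courant–Fischer theorem, at most $2k$ of the eigenvalues exceed $1-\lambda^{-4}\rho^{-2}$. Taking the trace gives $\sum_j\|v_j\|_M^2/s_j\le T$. By Cauchy–Schwarz,
$$\sum_j\|v_j\|_M\le\sqrt{\sigma T}.$$

**Returning to the balls.** Let $P$ project onto $U_N$. On this subspace, $\theta^\top M_j\theta\le\theta^\top M\theta\le\lambda^2\rho^2|\theta|^2$ for every $j$. Lemma 5.2(2) gives $|Pv_j|\le\lambda\rho\|v_j\|_M$ and $|P(a_j-c_j)|\le\frac92\lambda\rho\sqrt{L/d}$. The triangle inequality finishes the proof. ∎

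We will combine this lemma with a lower bound on the same sum. If $w_1,\dots,w_p$ are orthogonal vectors of length at least $h$, and $P$ is an orthogonal projection of corank at most $k$, then
$$\sum_{i=1}^p|Pw_i|\ge h\sum_{i=1}^p\frac{|Pw_i|^2}{|w_i|^2}\ge h\,(p-k).\tag{5}$$

### 5.3 Completing the Proof of Theorem 1.1

**The distribution.** Set
$$\tau=\frac1{400},\qquad m=\Big\lfloor\min\Big\{\sqrt d,\frac\alpha{32\gamma}\Big\}\Big\rfloor,\qquad h=\sqrt{\frac\tau{2m}},\qquad\xi=\frac1{32m},\qquad L=\kappa_0m.$$
Here $\kappa_0>0$ is a small enough constant depending only on $\tau$. Choosing $C$ large makes $m$ and $d$ as large as we need. In particular $L\ge1$. Note that $\gamma\le\alpha\xi$.

For $1\le j\le m$, define $B_j=B(c_j,r_j)$ by
$$c_j=h(e_1+\dots+e_j),\qquad r_j^2=1+\tau j/m.$$
Let $\nu_j$ be uniform on $B_j$. Let $\nu_0$ be uniform on $B(0,1/2)$, which lies in every $B_j$. Define
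$$\mathcal D=(1-\alpha)\,\nu_0+\frac\alpha m\sum_{j=1}^m\nu_j,\qquad p_j=1-\alpha+\frac{\alpha j}m,\qquad\delta_j=p_j-2\alpha\xi.$$
All the levels $\delta_j$ lie in $(1-\alpha,1-\gamma)$.

**Each ball nearly contains the earlier ones.** Let $1\le i<j$ and $w=c_i-c_j$. Then $|w|\ge h$ and $r_j^2-r_i^2=2|w|^2$. For $|z|\le1$, the point $c_i+r_iz$ can lie outside $B_j$ only if $2r_i\langle z,w\rangle>|w|^2$. This forces $\langle z,w/|w|\rangle>h/3$. That cap of the unit ball lies in a ball of radius $\sqrt{1-h^2/9}$, so
$$\nu_i(\mathbb R^d\setminus B_j)\le e^{-dh^2/18}\le e^{-\tau\sqrt d/36}\le\xi.$$
Thus $\mathcal D(B_j)\ge p_j-\alpha\xi\ge\delta_j+\gamma$, and $V^\star(\delta_j+\gamma)\le\operatorname{vol}(B_j)$.

**A small set gains little from later balls.** We have $r_j^2/r_{j+1}^2\le1-\tau/(2m)$. So if $\operatorname{vol}(S)\le e^L\operatorname{vol}(B_j)$ and $i>j$, then
$$\nu_i(S)\le e^{L-\tau d/(4m)}\le e^{-\tau\sqrt d/8}\le\xi.\tag{6}$$

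**Most ellipsoids must fit their balls.** Write $E_j=E_{\delta_j}$. Suppose, for a contradiction, that
$$\mathbb E[\operatorname{vol}(E_j)]\le e^{L/2}\,V^\star(\delta_j+\gamma)\quad\text{for every }j.\tag{7}$$
Let $G_j$ be the event that $\operatorname{vol}(E_j)>e^L\operatorname{vol}(B_j)$. By Markov's inequality, $\mathbb P[G_j]\le e^{-L/2}\le\xi$. Let $H_j$ be the event that $G_j$ fails and $\nu_j(E_j)<1/2$.

On $G_j$ we have $\mathcal D(E_j)\le1\le p_j+\alpha$, and off $G_j$ we can use (6). Therefore
$$p_j-2\alpha\xi\le\mathbb E[\mathcal D(E_j)]\le p_j+\alpha\xi+\alpha\,\mathbb P[G_j]-\frac\alpha{2m}\,\mathbb P[H_j].$$
This gives $\mathbb P[H_j]\le8m\xi=1/4$. So $E_j$ $L$-fits $B_j$ with probability at least $3/4-\xi\ge2/3$.

Fix an outcome in which at least $2m/3$ of the ellipsoids fit. These form a chain of $N+1$ ellipsoids with $N\ge m/2$. The consecutive differences of the corresponding centers $c_j$ are orthogonal and have length at least $h$.

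**The contradiction.** Apply Lemma 5.3 to this chain with $\lambda=\rho^2=1+\tau$. For small $\kappa_0$ we have $k\le\tau N$ and $\sigma\le2\tau$. Also
$$T\le2\tau N+N\big(1-(1+\tau)^{-5}\big)\le7\tau N.$$
Combine the lemma with (5), divide by $hN$, and use $m\le2N$ and $m^2\le d$. We obtain
$$1-\tau\le(1+\tau)^{3/2}\Big(\sqrt{56\tau}+9\sqrt{2\kappa_0/\tau}\Big).$$
Since $\sqrt{56\tau}<0.38$, the right side is below $1/2$ for small $\kappa_0$. Hence (7) fails for some $j$. As $L/2=\Omega(\min\{\sqrt d,\alpha/\gamma\})$, the theorem follows. ∎

## 6 Lower Bounds for the Four Classes

This section proves Theorem 1.4 and the lower bounds in Theorem 1.3. Geometrically increasing masses let us force a nested system to fit balls that share only one point.

**Lemma 6.1 (Forcing a sequence of balls).** *Let $N\ge1$, $L\ge5$ and $0\le\gamma\le10^{-N-1}$. Suppose the balls $B_0,\dots,B_N$ have positive radii, contain the origin, and satisfy $\operatorname{vol}(B_{j+1})\ge e^{2L}\operatorname{vol}(B_j)$. Then there is a distribution for which every nested system of loss at most $L$ has members $S_0\subseteq\dots\subseteq S_N$ such that $S_j$ $L$-fits $B_j$.*

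*Proof.* Put mass $1/2$ at the origin. Give weight $w_j=10^jw_0$ to the uniform distribution $\nu_j$ on $B_j$, where $\sum_jw_j=1/2$. Then $\gamma\le w_0/4$.

Let $S_j$ be the member at level $1/2+w_j-\gamma$. Since $B_j$ has mass at least $1/2+w_j$, we have $\operatorname{vol}(S_j)\le e^L\operatorname{vol}(B_j)$. Hence $\nu_{j+t}(S_j)\le e^{-Lt}$ for $t\ge1$. The coverage of $S_j$ now gives
$$\tfrac34w_j\le\sum_iw_i\,\nu_i(S_j)\le w_j\Big(\tfrac19+\nu_j(S_j)+\sum_{t\ge1}(10e^{-5})^t\Big)\le w_j\Big(\tfrac29+\nu_j(S_j)\Big).$$
So $\nu_j(S_j)\ge1/2$. ∎

In each case below we specify $L$ and balls satisfying the lemma, and show that no such $S_j$ exist in the class. This proves $\Lambda_{\mathcal F}(d,\gamma)\ge L$.

### 6.1 Ellipsoids, Balls and Scalings

**Ellipsoids.** Let $L=\sqrt d\log d/1600$, and let $N$ be an even integer in $[\sqrt d,2\sqrt d]$. Put $\lambda=\rho=d^{1/20}$, $r_j=\rho^{j/N}$ and $B_j=B(r_je_{j+1},r_j)$. Consecutive volumes differ by a factor of at least $\exp(\sqrt d\log d/40)\ge e^{2L}$.

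Apply Lemma 5.3. For large $d$ we have $\varphi(1/\lambda)\ge(\log d)/40$, so $k\le N/4$. Also $\sigma\le2\rho^2$ and $T\le N$. The $N/2$ differences $c_j-c_{j-1}$ with $j$ odd are orthogonal and have length at least $1$. By (5),
$$\frac14\le\lambda\rho^2\sqrt{2/N}+9\lambda\rho\sqrt{L/d}=O(d^{-1/10}),$$
which is false for large $d$.

**Balls.** Let $L=d/100$, $r=e^{0.02}$, $B_0=B(-e_1,1)$ and $B_1=B(re_1,r)$. Fitting balls $S_0\subseteq S_1$ have radii at most $R=e^{0.03}$, so their centers are within $R$ of each other. By Lemma 5.2(2) with $P=I$, the center of $S_j$ is within $0.45R$ of the center of $B_j$. Hence $1+r\le1.9R<2$, a contradiction.

**Scalings of one ellipsoid.** Let $L=d/1000$, $N=d-1$ and $B_j=B(2^je_{j+1},2^j)$. Suppose that $E(a,t_jM)$ fits $B_j$ for each $j$. By Lemma 5.2(1) with $\lambda=2$ and the Courant–Fischer theorem, at most $k=\lfloor52L\rfloor$ eigenvalues of $t_jM$ exceed $(2^{j+1})^2$.

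Let $P$ project onto a span of eigenvectors for the $d-k$ smallest eigenvalues of $M$. Lemma 5.2(2) gives $|P(a-2^je_{j+1})|\le9\cdot2^j\sqrt{L/d}$ for all $j$. Subtracting consecutive bounds,
$$|P(e_{j+1}-e_j/2)|\le13.5\sqrt{L/d}<1/2.$$
Applying (5) to the odd $j$ gives $\lfloor d/2\rfloor-0.052d\le d/4$, which is false for large $d$. ∎

### 6.2 Convex Sets

**Lemma 6.2 (A convex set that meets many balls is large).** *Let $1\le N\le\sqrt d/16$ and $L\ge1$. Put $z_0=0$ and $z_i=e_i/2$ for $1\le i\le N$. If a convex set $K$ contains at least half the volume of each ball $B(z_i,e^{-2Li/d})$, $0\le i\le N$, then*
$$\operatorname{vol}(K)\ge\frac{\omega_d}4\Big(\frac{\sqrt d}{200LN}\Big)^N.$$

*Proof.* We may assume that $K$ is bounded. For $y\in\mathbb R^N$, let $f(y)$ be the $(d-N)$-dimensional volume of the section of $K$ whose first $N$ coordinates equal $y$. By the Brunn–Minkowski inequality, $f$ is log-concave. We regard each $z_i$ as a point of $\mathbb R^N$.

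Let $t=2\sqrt{N/d}$. For a uniform point of the $i$th ball, the first $N$ coordinates $y$ satisfy $\mathbb E|y-z_i|^2\le N/d$. So $|y-z_i|\le t$ with probability at least $3/4$, and
$$\int_{|y-z_i|\le t}f(y)\,dy\ge\tfrac14\,\omega_d\,e^{-2Li}.$$
Since $\omega_N\le(2\pi e/N)^{N/2}$, the region of integration has volume less than $(9/\sqrt d)^N$. It therefore contains a point $y_i$ with $f(y_i)\ge f_0e^{-2Li}$, where $f_0=\frac14\omega_d(\sqrt d/9)^N$.

Consider the parallelepiped
$$\Pi=\Big\{y_0+\sum_{i=1}^Nb_i(y_i-y_0):\ 0\le b_i\le\frac1{2LN}\Big\}.$$
Its points are convex combinations of the $y_i$, so $f\ge f_0\exp(-2L\sum_iib_i)\ge f_0e^{-N}$ on $\Pi$. The matrix with columns $y_i-y_0$ differs from $I/2$ by at most $2t\sqrt N\le1/4$ in operator norm. Its singular values are thus at least $1/4$, and $\Pi$ has volume at least $(8LN)^{-N}$. Integrate $f$ over $\Pi$ and use $72e<200$. ∎

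When $LN\le d/4$, the balls in Lemma 6.2 contain the origin. Listed in order of increasing radius, they satisfy Lemma 6.1. The last set $S_N$ contains half of each ball and has volume at most $e^L\omega_d$. A nested convex system of loss at most $L$ therefore requires
$$e^L\ge\frac14\Big(\frac{\sqrt d}{200LN}\Big)^N.\tag{8}$$

*Completing the proof of Theorem 1.3.* Take $N=L=\lfloor d^{1/4}/50\rfloor$. The right side of (8) is at least $12.5^N/4>e^N$, so (8) fails. In all four cases $N+1\le d$, so Lemma 6.1 applies for $\gamma\le10^{-d}$. ∎

*Proof of Theorem 1.4.* Take $L=\frac N4\log d$. For large $d$,
$$\frac{\sqrt d}{200LN}\ge\frac{d^{3/10}}{50\log d}>4d^{1/4},$$
so (8) fails again. ∎

## 7 Application to Conformal Prediction

A confidence predictor maps training examples to sets $\widehat S_\delta$ that increase with $\delta$. It is *valid* if $\mathbb P[Y_{\rm test}\in\widehat S_\delta]\ge\delta$ for every $\delta$ whenever the training and test examples are exchangeable.

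**Corollary 7.1 (Ellipsoidal predictors at all levels).** *Let $d\ge C$ and $0<\gamma\le1/C$. Consider valid confidence predictors whose sets at levels $\delta\in(1/2,1-\gamma)$ are ellipsoids.*

*(a) There is a distribution $\mathcal D$ such that, for any number of i.i.d. examples from $\mathcal D$, every such predictor has a level $\delta$ in this range with*
$$\mathbb E[\operatorname{vol}(\widehat S_\delta)]\ge\exp\big(\kappa\min\{\sqrt d,1/\gamma\}\big)\,V^\star(\delta+\gamma).$$

*(b) There is such a predictor that uses $2n$ examples, for any $n\ge Cd^2/\gamma^2$, and runs in polynomial time. If the examples are i.i.d. from any $\mathcal D$, then with probability at least $1-2e^{-d}$, every $\delta$ in this range satisfies*
$$\operatorname{vol}(\widehat S_\delta)\le\exp\big(O(\gamma^{-1}\log d\,\log(d/\gamma))\big)\,V^\star(\delta+\gamma).$$

*Proof.* For i.i.d. examples, validity says that $\mathbb E[\mathcal D(\widehat S_\delta)]\ge\delta$. So (a) is Theorem 1.1 with $\alpha=1/2$.

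For (b), run Common_Score with slack $\gamma/2$ on the first $n$ examples. Let $\widehat S_\delta$ be the sublevel set of $q$ at the $\lceil\delta(n+1)\rceil$-th smallest score among the other $n$. This is split conformal prediction, and it is valid because the calibration and test scores are exchangeable.

For i.i.d. examples, with probability at least $1-2e^{-d}$, both halves estimate the mass of every ellipsoid to within $\gamma/8$. Take any ball of mass at least $\delta+\gamma$. Theorem 4.1 gives a sublevel set, larger than this ball by at most the stated factor, that contains at least a $\delta+3\gamma/8$ fraction of the first half. It therefore contains at least $(\delta+\gamma/8)n\ge\lceil\delta(n+1)\rceil$ points of the second half, and so it contains $\widehat S_\delta$. ∎
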